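\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,color}
\usepackage{mathpazo}
\usepackage{empheq}

\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\bproj}[1]{\overleftarrow{P}_{\!#1}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
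\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for a Bregman projection method\\
for quasi Bregman nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the dichotomy and trichotomy
theorems of Bauschke, Chen, and Wang for their Bregman projection method.
One inequality, evaluated at a cluster point, shows that the iterates and
the auxiliary points both converge, and it also identifies their limit.
The assumption that the conjugate of the underlying convex function has
open domain is not needed.
\end{abstract}

\section{Introduction}

Nearest fixed points can be approximated by projecting one starting point
onto a shrinking sequence of convex sets \cite{TTK,KT,BCW12}.
Bauschke, Chen, and Wang \cite{BCW} analyzed this method for Bregman
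distances. Their main result is a dichotomy for an abstract algorithm,
which becomes a trichotomy for quasi Bregman nonexpansive mappings
\cite[Theorems~3.6 and~4.3]{BCW}. Our aim is to prove both forms more simply.

The proof in \cite{BCW} goes through Cauchy subsequences. The shortest
approach to such methods known to us, due to Kimura and Takahashi \cite{KT},
goes through the stability of projections under Mosco convergence. Both
first prove that the iterates converge, and then treat the auxiliary points
by a second argument. We show that the Pythagorean inequality, which is
needed anyway for the summability assertion, does both jobs at once.
The ingredients are classical; our contribution is an arrangement that
needs very few of them.

Section~\ref{s:facts} fixes the setting and proves the two lemmas we use.
The dichotomy is established in Section~\ref{s:iteration}, where we also
compare the proof with its predecessors. Section~\ref{s:fixed} deduces the
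trichotomy and its consequence for Bregman subgradient projectors.

\section{Assumptions, notions and two lemmas}\label{s:facts}

\subsection{Standing assumptions}

In all that follows, $\NN=\{0,1,2,\ldots\}$,
\begin{empheq}[box=\mybluebox]{equation*}
\text{$X$ is a finite dimensional Euclidean space,}
\end{empheq}
and
\begin{empheq}[box=\mybluebox]{equation*}
\text{$f\colon X\to\RR$ is differentiable and strictly convex.}
\end{empheq}
In \cite{BCW}, the domain of the Fenchel conjugate $f^*$ is in addition
required to be open.

\subsection{Bregman distances and nearest points}

\begin{definition}[Bregman distance]
(See \cite{B67}.) For $x$ and $y$ in $X$, set
\[
D(x,y):=f(x)-f(y)-\scal{\nabla f(y)}{x-y}.
\]
\end{definition}

Thus $D(\cdot,y)$ is $f$ minus its tangent affine function at $y$. It is
convex, differentiable, and nonnegative, and it vanishes exactly at $y$.

\begin{definition}[left Bregman projection]
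Let $C\subseteq X$ and $x\in X$. If $D(\cdot,x)$ has exactly one minimizer
over $C$, then that point is denoted by $\bproj{C}x$.
\end{definition}

\subsection{Two lemmas}

Both lemmas are known; we prove them so that the whole argument is in view.
For Lemma~\ref{l:D}\ref{l:D.1} and Lemma~\ref{l:P}, see \cite{BB97}.
Versions of Lemma~\ref{l:D}\ref{l:D.2} appear in \cite[Lemma~2.16]{Kiwiel}
and \cite{SS} (see also \cite{Pauwels}), and the device of retreating along
a segment and using strict convexity at a midpoint is borrowed from this
line of work.

\begin{lemma}\label{l:D}
For every $p\in X$ and every sequence $(u_n)_\nnn$ in $X$:
\begin{enumerate}
\item\label{l:D.1}
$\|u_n\|\to+\infty$ $\;\Rightarrow\;$ $D(u_n,p)\to+\infty$.
\item\label{l:D.2}
$D(p,u_n)\to 0$ $\;\Rightarrow\;$ $u_n\to p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r>0$. On the compact sphere $\|w-p\|=r$, the continuous function
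$w\mapsto f(p)+f(w)-2f(\frac{p+w}{2})$ is positive by strict convexity, so
it has a lower bound $\delta>0$. Let $u\in X$ satisfy $\|u-p\|\geq r$, let
$w$ be the point where the segment $[p,u]$ meets the sphere, and set
$m:=\frac{p+w}{2}$. Since affine terms cancel,
\begin{equation}\label{e:mid}
(\forall v\in X)\quad \delta\leq D(p,v)+D(w,v)-2D(m,v).
\end{equation}

\ref{l:D.1}: Taking $v=p$ and using the convexity of $D(\cdot,p)$, we get
$\delta\leq D(w,p)\leq \frac{r}{\|u-p\|}D(u,p)$. Hence
$D(u,p)\geq\frac{\delta}{r}\|u-p\|$ whenever $\|u-p\|\geq r$.

\ref{l:D.2}: Since $w\in[m,u]$ and $D(u,u)=0$, convexity gives
$D(w,u)\leq D(m,u)$. So \eqref{e:mid} with $v=u$ yields $D(p,u)\geq\delta$
whenever $\|u-p\|\geq r$. Thus $\|u_n-p\|<r$ eventually, and $r>0$ was
arbitrary.
\end{proof}

\begin{lemma}[Pythagorean inequality]\label{l:P}
Let $K\subseteq X$ be nonempty, closed, and convex, and let $x\in X$.
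Then $q:=\bproj{K}x$ exists, and
\[
(\forall z\in K)\quad D(z,q)\leq D(z,x)-D(q,x).
\]
\end{lemma}

\begin{proof}
By continuity and Lemma~\ref{l:D}\ref{l:D.1}, $D(\cdot,x)$ has a minimizer
$q$ over $K$. For $z\in K$, its derivative at $q$ in the direction $z-q$ is
nonnegative:
\[
0\leq\scal{\nabla f(q)-\nabla f(x)}{z-q}=D(z,x)-D(q,x)-D(z,q).
\]
If $z$ is also a minimizer, then this forces $D(z,q)=0$, i.e., $z=q$.
\end{proof}

\section{Convergence of the iteration}\label{s:iteration}

For $x$ and $y$ in $X$, write
\begin{empheq}[box=\mybluebox]{equation*}
H(x,y):=\menge{z\in X}{D(z,y)\leq D(z,x)}.
\end{empheq}
This set is closed and convex because $D(\cdot,y)-D(\cdot,x)$ is affine.

\begin{algorithm}\label{alg}
(See \cite[Algorithm~3.1]{BCW}.)
Start from $x_0\in X$ and a nonempty closed convex set $C_0\subseteq X$.
For $n=0,1,\ldots$, choose $y_n\in X$ and put
\[
C_{n+1}:=C_n\cap H(x_n,y_n)
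\quad\text{and}\quad
x_{n+1}:=\bproj{C_{n+1}}x_0.
\]
\end{algorithm}

The sets $C_n$ are closed, convex, and decreasing. By Lemma~\ref{l:P},
$x_{n+1}$ exists unless $C_{n+1}=\varnothing$. The analysis rests on the
following inequality.

\begin{proposition}\label{p:key}
If Algorithm~\ref{alg} produces an infinite sequence $(x_n)_\nnn$, then
\begin{equation}\label{e:key}
(\forall\nnn)(\forall z\in C_{n+1})\quad
0\leq D(z,y_n)\leq D(z,x_n)\leq D(z,x_0)-D(x_n,x_0).
\end{equation}
\end{proposition}

\begin{proof}
The middle inequality says that $z\in H(x_n,y_n)$. The last one is trivial
for $n=0$, and it is Lemma~\ref{l:P} with $K=C_n$ and $x=x_0$ for $n\geq 1$.
\end{proof}

\begin{theorem}[dichotomy]\label{t:di}
Let Algorithm~\ref{alg} produce an infinite sequence $(x_n)_\nnn$, and let
$C$ be a subset of $C_\infty:=\bigcap_\nnn C_n$ such that, for every
$\bar x\in X$,
\begin{equation}\label{e:closed}
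\left.
\begin{array}{c}
x_n\to\bar x\\
x_n-y_n\to 0
\end{array}
\right\}
\;\;\Rightarrow\;\;\bar x\in C.
\end{equation}
Then precisely one of these alternatives occurs:
\begin{enumerate}
\item\label{t:di.1}
$C\neq\varnothing$, $\bproj{C}x_0$ exists, $x_n\to\bproj{C}x_0$, and
$\sum_\nnn D(x_{n+1},x_n)<+\infty$.
\item\label{t:di.2}
$C=\varnothing$ and $\|x_n\|\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taking $z=x_{n+1}$ in \eqref{e:key} shows that $D(x_n,x_0)$ increases to
some $\beta\in[0,+\infty]$ and, by telescoping, that
$\sum_\nnn D(x_{n+1},x_n)\leq\beta$. Letting $n\to+\infty$ in \eqref{e:key}
gives
\begin{equation}\label{e:limit}
(\forall z\in C_\infty)\quad D(z,x_0)\geq\beta,
\quad\text{and equality forces $x_n\to z$ and $y_n\to z$.}
\end{equation}
Indeed, in the case of equality, the right side of \eqref{e:key} tends to
$0$, so Lemma~\ref{l:D}\ref{l:D.2} applies to both sequences.

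If $\|x_n\|\to+\infty$, then $\beta=+\infty$ by Lemma~\ref{l:D}\ref{l:D.1}.
By \eqref{e:limit}, $C_\infty$ is empty, and \ref{t:di.2} holds.

Otherwise, $(x_n)_\nnn$ has a cluster point $p$. Each $C_n$ is closed and
contains a tail of the sequence, so $p\in C_\infty$; and $D(p,x_0)=\beta$
by continuity of $D(\cdot,x_0)$. Hence $\beta<+\infty$, and \eqref{e:limit}
and \eqref{e:closed} give $x_n\to p\in C$. As limits are unique,
\eqref{e:limit} also shows that $p$ is the only minimizer of $D(\cdot,x_0)$
over $C_\infty$, hence over $C$. Thus \ref{t:di.1} holds.
\end{proof}

\begin{remark}
Theorem~\ref{t:di} contains \cite[Theorem~3.6]{BCW}. That result has the
same conclusion, but it also assumes that $\dom f^*$ is open, that $C$ is
closed and convex, and that \eqref{e:closed} holds along every subsequence.
\end{remark}

\begin{remark}[comparison with earlier proofs]\leavevmode
\begin{enumerate}
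\item
The proof in \cite{BCW} shows that a bounded subsequence $(x_{k_n})_\nnn$ is
Cauchy, then that $(y_{k_n})_\nnn$ is bounded, and then that
$x_{k_{n+1}}-y_{k_n}\to0$ and $x_{k_n}-y_{k_n}\to0$. Besides
Lemma~\ref{l:D}\ref{l:D.1} and Lemma~\ref{l:P}, it uses the continuity of
$D$ in its second variable, a result on two moving sequences from the theory
of total convexity \cite[Lemma~2.4]{BCW}, and the coercivity of $D(x,\cdot)$
from the theory of Legendre functions \cite[Lemma~2.6]{BCW}. Here these
three tools are replaced by Lemma~\ref{l:D}\ref{l:D.2}, in which one point
is fixed, and the four steps are replaced by \eqref{e:limit}.

\item
The closest earlier argument is that of Kimura and Takahashi \cite{KT}, for
the squared norm of a Banach space. We owe to it the idea of testing all the
sets $H(x_n,y_n)$ at a single point $p$ of $C_\infty$. Carried over to the
present setting, it would obtain $x_n\to p$ from a stability theorem for
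projections (\cite{Tsukada}; see \cite{Resmerita} for Bregman projections),
convert this into $D(p,x_n)\to0$ by continuity in the second variable, and
then pass from $D(p,y_n)\to0$ to $y_n\to p$. Summability and the case
$C_\infty=\varnothing$ would need further arguments. We reverse the order:
\eqref{e:key} gives $D(p,x_n)\to0$ \emph{before} convergence is known.
The first two steps disappear, and the last serves both sequences.

\item
Estimates of Pythagorean type are standard for outer approximation methods
\cite{Combettes}, and the telescoping step is that of
\cite[Proposition~3.3(iii)]{BCW}. The observation that a cluster point
satisfies every cut goes back at least to Kelley \cite{Kelley}.
\end{enumerate}
\end{remark}

The next example shows that the coercivity of $D(x,\cdot)$ cannot be hidden
in our proof.

\begin{example}
Let $X=\RR$ and $f=\exp$, so that $\dom f^*=\left[0,+\infty\right[$ is not
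open. Then $D(0,y)=1-e^y+ye^y\to1$ as $y\to-\infty$. The conclusion of
\cite[Lemma~2.6]{BCW} therefore fails for this $f$, while
Theorem~\ref{t:di} still applies.
\end{example}

\section{Application to quasi Bregman nonexpansive mappings}\label{s:fixed}

\subsection{The Bregman nearest fixed point}

\begin{definition}
(See \cite[Definition~4.1]{BCW}.)
Let $E\subseteq X$, let $T\colon E\to X$, and write
$\Fix T:=\menge{x\in E}{Tx=x}$. We call $T$
\begin{enumerate}
\item
\emph{fixed-point closed} if $\bar x\in\Fix T$ whenever a sequence
$(u_n)_\nnn$ in $E$ satisfies $u_n\to\bar x$ and $u_n-Tu_n\to0$;
\item
\emph{quasi Bregman nonexpansive (QBNE)} if $D(z,Tx)\leq D(z,x)$ for all
$z\in\Fix T$ and $x\in E$, i.e., if $\Fix T\subseteq H(x,Tx)$ for all
$x\in E$.
\end{enumerate}
\end{definition}

We now run Algorithm~\ref{alg} with $y_n=Tx_n$. Here, as in \cite{BCW},
writing $Tx_n$ presupposes that each iterate produced lies in $E$. This is
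automatic if $x_0\in E$ and $C_0\subseteq E$, and in particular if $E=X$.
The next result contains \cite[Theorem~4.3]{BCW}.

\begin{theorem}[trichotomy]\label{t:tri}
Let $E\subseteq X$, let $T\colon E\to X$ be fixed-point closed and QBNE,
and apply Algorithm~\ref{alg} with $C_0\supseteq\Fix T$ and $y_n=Tx_n$.
Then precisely one of these alternatives occurs:
\begin{enumerate}
\item\label{t:tri.1}
$\Fix T\neq\varnothing$, $x_n\to\bproj{\Fix T}x_0$, and
$\sum_\nnn D(x_{n+1},x_n)<+\infty$.
\item\label{t:tri.2}
$\Fix T=\varnothing$ and $\|x_n\|\to+\infty$.
\item\label{t:tri.3}
$\Fix T=\varnothing$ and the iteration stops because some $C_{n+1}$ is empty.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $T$ is QBNE, induction shows that every set $C_n$ produced contains
$\Fix T$. If one of them is empty, then \ref{t:tri.3} holds. Otherwise the
sequence is infinite, and $C:=\Fix T$ satisfies \eqref{e:closed} because $T$
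is fixed-point closed. Theorem~\ref{t:di} then yields \ref{t:tri.1} or
\ref{t:tri.2}. The alternatives are clearly exclusive.
\end{proof}

\subsection{Bregman subgradient projectors}

We finish by recovering \cite[Theorem~4.8]{BCW} without the assumption on
$\dom f^*$. The verification of fixed-point closedness follows
\cite[Lemma~4.7]{BCW}.

\begin{corollary}
Let $g\colon X\to\RR$ be continuous and convex with
$L:=\menge{x\in X}{g(x)\leq0}\neq\varnothing$. For each $z\in X$, choose
$s(z)\in\partial g(z)$ and set
\[
G(z):=\menge{x\in X}{g(z)+\scal{s(z)}{x-z}\leq0}
\quad\text{and}\quad
Qz:=\bproj{G(z)}z.
\]
Then Algorithm~\ref{alg}, with $C_0\supseteq L$ and $y_n=Qx_n$, satisfies
$x_n\to\bproj{L}x_0$ and $\sum_\nnn D(x_{n+1},x_n)<+\infty$.
\end{corollary}

\begin{proof}
The closed convex set $G(z)$ contains $L$ by the subgradient inequality, so
$Q$ is well defined. Next,
$Qz=z\Leftrightarrow z\in G(z)\Leftrightarrow z\in L$. Hence $\Fix Q=L$,
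and $Q$ is QBNE by Lemma~\ref{l:P}. Suppose that $u_n\to\bar x$ and
$u_n-Qu_n\to0$. The subdifferential of a finite convex function on $X$ is
bounded on bounded sets \cite[Theorem~24.7]{R70}. Since $Qu_n\in G(u_n)$,
it follows that
\[
g(u_n)\leq\|s(u_n)\|\,\|u_n-Qu_n\|\to0,
\]
whence $\bar x\in L$. So $Q$ is fixed-point closed, and
Theorem~\ref{t:tri} applies with $E=X$ and $T=Q$.
\end{proof}

\end{document}
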